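# A Converse of Comparative Statics: Generic Local Integrability under Arbitrary Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrability problem asks whether a given decision function maximizes some objective over given feasible sets. We solve it locally, near almost every parameter value, when the decision function is analytic, the feasible sets are described by analytic equations and inequalities, and the unknown objective does not depend on the parameters. No convexity, constraint qualification or second-order condition is assumed, and the objective need not be measurable. A finite construction, which enlarges the generalized compensated derivatives of Partovi and Caputo, has exactly one of three outcomes. Either the decisions maximize a real objective with an analytic value function, or they maximize a lexicographic objective with an analytic value function but no real objective, or revealed preference cycles occur in every neighborhood. For $K$ independent equality constraints, and at generic points, we also give an explicit test for nondegenerate maximization which uses $K$ derivatives of the decision function. When the test leaves no nonzero multiplier, a cycle of $O(r^{1-K})$ observations exists within distance $r$. Examples with linear budgets show that the order $K$ and the exponent $1-K$ are both sharp, and that the lexicographic case occurs.

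## I. INTRODUCTION

### A. Résumé of the Integrability Problem

Comparative statics draws refutable consequences from the hypothesis that a decision is optimal. Since Antonelli (1886) it has been accompanied by the converse question of when all such consequences have been found. For a consumer with one linear budget the answer is classical. Houthakker (1950) identified the absence of revealed preference cycles as the content of the hypothesis, and Hurwicz and Uzawa (1971) recovered a utility function from a symmetric, negative semidefinite Slutsky matrix. Hurwicz and Richter (1979) related asymmetry to differentiable cycles, and Shafer (1977) studied the length of finite ones. Hosoya (2022) has weakened the smoothness assumptions, again for a single linear budget.

For general constraints the forward half of the theory is well developed. Following Samuelson (1947), Silberberg (1974) and Hatta (1980), Partovi and Caputo (2013) obtained a constraint-free semidefinite matrix for any differentiable problem with independent equality constraints. Their device is the *generalized compensated derivative* (GCD), a derivative in a parameter direction along which the current decision remains feasible to first order. They also constructed a universal matrix from which the other comparative statics matrices follow. They left integrability aside, so their results do not say whether behavior that passes these tests is optimizing.

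The converse half is less developed. Epstein (1981) extended duality and integrability to a wide class of nonlinear models, and described the gap as partially closed. Aloqeili (2004, 2017) gave necessary and sufficient conditions for smooth problems with several linear constraints. Richter (1966) allowed arbitrary feasible sets and showed that choices without cycles maximize some ordering. His ordering comes from an abstract extension theorem, however, and has no regularity on which a differential method could act. Richter and Wong (2000) and Ramakrishnan (2013) obtained well-behaved real or lexicographic representations of orderings that are themselves definable in an o-minimal structure. Revealed preference involves chains of unbounded length, and nothing guarantees that it is definable in this sense.

This paper connects the order-theoretic and differential approaches. We show that for analytic data, near almost every parameter value, the mere absence of cycles produces an analytic value function, possibly a lexicographic one.

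### B. Compensation and Revealed Preference

A parameter change that leaves the old decision feasible cannot hurt the decision maker. Suppose that several such changes point in directions which have a vanishing positive combination. None of them can then help to first order, so all of them are directions of compensation, and so are their commutators. Slutsky's derivative arises in this way from a compensated price rise and a compensated price fall.

We repeat this reasoning. Once some directions of compensation are known, we factor them out and examine the leading term of what remains of each parameter change, whatever its order. Either these terms have a vanishing positive combination, and new directions of compensation appear, or they lie in an open half-space, and a value function appears. Lemma 1 in §IIA carries out this construction, and Theorem 1 in §IIB is the main result. In §§IIC and IID we specialize to the constraints of Partovi and Caputo and obtain an explicit test and a bound on the length of cycles. Section III shows that these results are sharp.

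Several ingredients are borrowed. Enlarging a family of directions by positive combinations and commutators is a technique of control theory (Jurdjevic and Kupka 1981). The maximal dimension argument in §IIA is Krener's (1974), and the obstruction to a real objective is a version of Debreu's (1954).

Throughout, the parameters enter only through the feasible set. Some such restriction is necessary, since any decision function $x(a)$ maximizes $-|y-x(a)|^2$ over $y$. An unknown objective $U(y,h(y,a))$ with known $h$ is included by appending the value of $h$ to the decision vector.

## II. DEVELOPMENT OF THE MAIN RESULTS

### A. Geometry of Revealed Compensation

Let the parameter $a$ range over an open set $P\subset\mathbb R^N$. Let $\Gamma(a)\subset\mathbb R^M$ be the feasible set and $x(a)\in\Gamma(a)$ the decision. We write $a\to b$, and call the pair a *step*, if $x(a)\in\Gamma(b)$. A *chain* is a finite succession of steps, and a *cycle* is a closed chain along which $x$ is not constant. The strong axiom of revealed preference states that there are no cycles.

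An *objective* is any function $U$ from $\mathbb R^M$ to a totally ordered set. It *rationalizes* $x$ on $O\subset P$ if $x(a)$ is the unique maximizer of $U$ on $\Gamma(a)$ for every $a\in O$. Its *value function* $V=U\circ x$ then satisfies, on $O$,

$$
a\to b\ \Longrightarrow\ V(a)\le V(b),\quad\text{with strict inequality if }x(a)\ne x(b). \tag{1}
$$

In particular $O$ contains no cycle. Conversely, let $V$ be a bounded function satisfying (1), with values in $\mathbb R^m$ ordered lexicographically. If $x(a)=x(b)$ then $a\to b\to a$, so $V(a)=V(b)$. We may therefore set $U(x(a))=V(a)$, and give $U$ a constant lower value off $x(O)$. This objective rationalizes $x$ on $O$.

We call a set or function *tame* if it is globally subanalytic. Semialgebraic sets are tame, and an analytic function is tame on any sufficiently small ball. We need four standard facts. The first three are in van den Dries and Miller (1996), and the fourth is the Puiseux theorem with parameters of Pawłucki (1984).

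- **(T1)** A set defined from tame sets by a first-order formula over the real numbers is tame.
- **(T2)** The boundary of a tame set has measure zero. A tame function on an open set is analytic near almost every point.
- **(T3)** A tame family of nonempty sets has a tame selection.
- **(T4)** Let $f$ be tame and bounded on $O\times(0,1)$, with $O$ open. For almost every $\bar a\in O$ there is an integer $k\ge1$ such that $f(a,t^k)$, $t>0$, extends analytically to a neighborhood of $(\bar a,0)$.

In §§IIA and IIB we assume that the graph of $x$ and the set of steps are tame. This holds on small balls whenever $x$ is analytic and $\Gamma$ is given by a finite Boolean combination of equations and inequalities analytic in $(y,a)$. It also holds for all semialgebraic data, including kinked budgets and rationing.

To *localize* will mean to discard a set of measure zero and pass to a small neighborhood, again called $O$, of an arbitrary remaining point. Countably many such neighborhoods cover what remains. A conclusion reached by a bounded number of localizations therefore holds near almost every point. By (T2), if countably many tame sets cover $O$, we can localize into one of them.

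We also use a theorem of Bony (1969, §2). Let $F$ be closed in an open subset of $\mathbb R^N$. A vector $\nu\neq0$ is a *normal* at $q\in F$ if the open ball with center $q+\nu$ and radius $|\nu|$ misses $F$. A smooth vector field is *tangent* to $F$ if it is orthogonal to every normal at every point of $F$. The theorem states that a field is tangent exactly when its integral curves through points of $F$ remain in $F$, and that commutators of tangent fields are tangent.

Now let $R$ be any reflexive tame relation on $O$. A *move* of $R$ is a map $\Phi_t(a)$, analytic in $(a,t)$ near $O\times\{0\}$, such that

$$
\Phi_0(a)=a,\qquad (a,\Phi_t(a))\in R\quad\text{for }t\ge0 .
$$

Its local inverse $\Phi_t^{-1}(a)$ is also analytic near $O\times\{0\}$. Given a finite family of moves, a locally closed set $F\subset O$ is *stable* if $\Phi_t(q)\in F$ for every $q\in F$, every move in the family and all small $t\geq0$. We also call $F$ stable if this holds with all the moves replaced by their inverses.

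An analytic submersion $\pi:O\to\mathbb R^d$, $0\le d\le N$, is *compensating* for $R$ if there is a finite family of moves with the following property: every stable set contains, with each of its points, a neighborhood of that point in its fiber of $\pi$. The identity map is compensating, and the property survives restriction to open subsets.

A *box* for $\pi$ is a product of open intervals in analytic coordinates $(\pi,\rho)$. The fibers of a box are connected. Hence, for compensating $\pi$,

$$
\text{a stable set that is closed in a box is a union of fibers of that box.} \tag{2}
$$

Our first task is to show that a compensating $\pi$ either yields a monotone function or can be replaced by one with larger fibers. Let $\Sigma(a)$ be the set of limit points of the unit vectors

$$
\frac{\pi(b)-\pi(a)}{|\pi(b)-\pi(a)|},\qquad (a,b)\in R,\quad \pi(b)\ne\pi(a), \tag{3}
$$

as $b$ tends to $a$. This is a tame family of compact, possibly empty, sets. After localizing, the origin belongs to the convex hull of $\Sigma(a)$ either for no $a\in O$ or for every $a\in O$.

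*First case.* For each $a$ there is a rational vector $\ell$ with $\ell\cdot v>1$ on $\Sigma(a)$. By compactness of the unit sphere there is then a rational $\epsilon>0$ such that

$$
\ell\cdot[\pi(b)-\pi(a)]\ \ge\ |\pi(b)-\pi(a)| \tag{4}
$$

whenever $(a,b)\in R$ and $|b-a|<\epsilon$. The points $a$ served by a given pair $(\ell,\epsilon)$ form a tame set. We localize into one of these sets, taking $O$ of diameter less than $\epsilon$. Then (4) holds for every pair of $R$ in $O$.

*Second case.* By Carathéodory's theorem and (T3), after localizing there are at most $d+1$ tame functions $v_i(a)\in\Sigma(a)$ and weights $c_i(a)>0$ with $\sum_i c_iv_i=0$. By (T3) again, for $0<\tau<1$ we can select tamely a point $b_i(a,\tau)$ within $\tau$ of $a$ for which the vector (3) is defined and lies within $\tau$ of $v_i(a)$. By (T4), after localizing, $\Phi^i_t(a)=b_i(a,t^k)$ extends to a move for a suitable $k$. Expanding in $t$ gives

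$$
\pi(\Phi_t^i(a))=\pi(a)+t^{m_i}Z_i(a)+O(t^{m_i+1}), \tag{5}
$$

where $m_i\geq1$ and $Z_i$ is analytic and not identically zero. We localize so that no $Z_i$ vanishes. Then $Z_i/|Z_i|=v_i$. The inverse moves satisfy (5) with $-Z_i$ in place of $Z_i$.

Add the $\Phi^i$ to the family of moves, and choose analytic vector fields $Y_i$ with $d\pi(Y_i)=Z_i$. Let $F$ be stable for the enlarged family, and work in a box around one of its points in which it is closed. By (2), every field in $\ker d\pi$ is tangent to $F$. Suppose that $F$ is stable under the moves themselves, and let $a\in F$. By (2) again, the point with coordinates

$$
\big(\pi(\Phi^i_t(a)),\ \rho(a+t^{m_i}Y_i(a))\big)
$$

belongs to $F$ for small $t\ge0$. By (5) this point is $a+t^{m_i}Y_i(a)+o(t^{m_i})$. Thus $\nu\cdot Y_i(a)\le0$ for every normal $\nu$ at $a$ and every $i$. If $F$ is stable under the inverses, all these inequalities are reversed. But $\sum_i c_iY_i/|Z_i|$ lies in $\ker d\pi$ and is therefore orthogonal to $\nu$. In either case $\nu\cdot Y_i(a)=0$ for every $i$.

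By Bony's theorem, the Lie algebra generated by the $Y_i$ and the analytic fields in $\ker d\pi$ consists of fields tangent to every stable set. We localize so that it has constant rank. By the Frobenius theorem it then spans $\ker d\pi'$ for an analytic submersion $\pi'$ into $\mathbb R^{d'}$, and $d'<d$ because $Z_i\neq0$. Stable sets contain the local integral curves of these fields, so $\pi'$ is compensating.

If we start from the identity map, the second case can occur at most $N$ times, since $\Sigma$ is empty when $d=0$. We have proved

**Lemma 1.** *Let $R$ be a reflexive tame relation. After localizing, there are a submersion $\pi$ which is compensating for $R$ and a vector $\ell$ such that (4) holds for every pair of $R$ in $O$.*

Our second task is to show that the fibers of a compensating $\pi$ behave as indifference sets. Fix $\pi$ and its family of moves. Call a nonempty embedded analytic submanifold $Q\subset O$ *invariant* if $\Phi_t(q)\in Q$ for every move in the family and all $(q,t)\in Q\times\mathbb R$ near $Q\times\{0\}$. The inverse function theorem, applied to $(q,t)\mapsto(\Phi_t(q),t)$, shows that the same then holds for the inverse moves. The set $O$ is invariant, and every invariant manifold is stable.

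Let $Q$ be an invariant manifold of least dimension. We cut it down to a box in which it is closed, so that it is a union of fibers of that box. Let $G\subset Q$ be an *upper set*, meaning that $a\in G$, $b\in Q$ and $(a,b)\in R$ imply $b\in G$. We claim that the boundary $\partial G$, taken relative to $Q$, is a union of fibers and is nowhere dense in $Q$.

By continuity of the moves, the closure of $G$ is stable under the moves, and the closure of $Q\setminus G$ is stable under their inverses. Both closures are unions of fibers by (2), and so is their intersection $\partial G$.

Next take $a\in G$ and any open neighborhood $O'$ of $a$. Let $S$ be an embedded analytic submanifold of greatest dimension contained in $G\cap O'$, single points being allowed. For $q_0\in S$ and a move $\Phi$, consider the map $(q,t)\mapsto\Phi_t(q)$ on $S\times\mathbb R$ near $(q_0,0)$. For $t>0$ its values lie in $G\cap O'$, so its rank there is at most $\dim S$. By analyticity the same bound holds in a full neighborhood of $(q_0,0)$. At $t=0$ the map is the identity of $S$. It therefore has constant rank $\dim S$ near $(q_0,0)$, and by the rank theorem it sends a neighborhood of that point into $S$.

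Thus $S$ is invariant, and by the choice of $Q$ it is open in $Q$. It follows that $G$ lies in the closure of its interior. Hence $\partial G$ is contained in the boundary of an open set and is nowhere dense, as claimed.

The claim has two consequences. First, let $W$ be any real function on $O$ with $W(a)\le W(b)$ for $(a,b)\in R$. The sets $Q\cap\{W>\theta\}$, $\theta$ rational, are upper sets. By Baire's theorem some point of $Q$ lies on none of their boundaries. Its fiber in the box is connected and also misses these boundaries, so $W$ is constant on it.

Second, suppose that $\pi(a)=\pi(b)$ for all $(a,b)\in R$. Then $\pi\circ\Phi_t=\pi$ for $t\geq0$, and hence for small $t$ of either sign. Each fiber of a box is thus invariant. It has least dimension, since every invariant manifold contains a piece of a fiber, and so it can serve as $Q$. The boundary of an upper set in it must be empty. Applying this to the set of points reachable from a given point, we obtain

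**Lemma 2.** *Let $\pi$ be compensating for $R$ on $O$.*

*(i) Every real function on $O$ that is nondecreasing along $R$ is constant on a nonempty open piece of some fiber.*

*(ii) If each pair of $R$ lies in one fiber, then in any box, any point of a fiber can be reached from any other by a finite succession of pairs of $R$ within that box.*

### B. The Main Theorem

Let $R_0$ be the set of steps. We define $\pi_j$, $V_j$ and $R_j$ in succession. Lemma 1, applied to $R_{j-1}$, gives $\pi_j$ and $\ell_j$, and we set

$$
V_j=\ell_j\cdot\pi_j,\qquad R_j=\{(a,b)\in R_{j-1}:\ \pi_j(a)=\pi_j(b)\}. \tag{6}
$$

By (4), $V_j$ is unchanged along the pairs of $R_j$ and strictly increases along all other pairs of $R_{j-1}$.

We stop at the first $m$ for which $\pi_m$ is compensating for $R_m$ as well. The fibers of $\pi_j$ are stable under all moves of $R_j$, so $\ker d\pi_{j+1}\subset\ker d\pi_j$. If these kernels are equal, the two submersions have the same fibers locally, and the process stops at $j$. If $\pi_1$ has rank zero, then $R_1=R_0$ and it stops at once. Otherwise the ranks start from at least one and strictly increase. Hence $m\le N$.

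Let $E$ be the tame set of points $a$ for which there are pairs $(a,b)\in R_1$ with $x(b)\ne x(a)$ and $b$ arbitrarily close to $a$. Its complement is the union, over rational $\epsilon>0$, of the tame sets on which no such $b$ lies within $\epsilon$. We can therefore localize so that either $O\subset E$, or $x(a)=x(b)$ for every pair of $R_1$ in $O$. We also arrange that $O$ is a box for $\pi_m$ on which $x$ is analytic and the $V_j$ are bounded.

Suppose first that $x(a)=x(b)$ for every pair of $R_1$ in $O$. Then $V_1$ satisfies (1) and is the value function of a real objective.

Suppose instead that $O\subset E$, and that a real objective rationalizes $x$ on some nonempty open subset. By Lemma 2(i), applied to $R_0$ and $\pi_1$ on that subset, its value function is constant near some point $a$ on the fiber of $\pi_1$ through $a$. Since $a\in E$, this contradicts (1). Thus no real objective exists on any such subset.

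It remains to decide whether any objective exists. Consider the equations

$$
Dx(a)\,\xi=0\qquad\text{for all }a\in O\text{ and }\xi\in\ker d\pi_m(a). \tag{7}
$$

If (7) holds, then $x$ and all the $V_j$ are constant on the fibers of $\pi_m$. For a step $a\to b$ between different fibers, let $j$ be the first index with $\pi_j(a)\ne\pi_j(b)$. Then $V_i(a)=V_i(b)$ for $i<j$, while $V_j(a)<V_j(b)$. So $(V_1,\dots,V_m)$ satisfies (1) in the lexicographic order.

If (7) fails, then by analyticity it fails in every smaller box. Each such box has a fiber containing two points with different decisions. By Lemma 2(ii), applied to $R_m$ and $\pi_m$, these points lie on a cycle within the box. This establishes our main result.

**Theorem 1.** *Suppose that the graph of $x$ and the set of steps are tame. Then almost every point of $P$ has a neighborhood $O$ in which exactly one of the following holds.*

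*(a) A real objective with the analytic value function $V_1$ rationalizes $x$ on $O$.*

*(b) A lexicographic objective with the analytic value function $(V_1,\dots,V_m)$, $m\le N$, rationalizes $x$ on $O$, and no real objective does so on any nonempty open subset.*

*(c) Every nonempty open subset of $O$ contains a cycle.*

*Case (c) occurs if and only if (7) fails.*

Equations (7) are thus the entire local content of the hypothesis that $x$ maximizes an ordering, near almost every point. Moreover, if any real objective rationalizes $x$ near such a point, however irregular it may be, then one with an analytic value function does. When $Dx$ has rank $M$, the objectives in (a) and (b) are themselves analytic on the open set $x(O)$, because $x$ has local analytic right inverses.

### C. An Explicit Test for Equality Constraints

We now turn to the setting of Partovi and Caputo, where $\Gamma(a)=\{y:g(y,a)=0\}$ and $g$ has $K\geq1$ components. In this subsection and the next, $g$ and $x$ need only be $C^\infty$. As those authors do, we assume that the $K\times N$ matrix $\omega(a)=g_a(x(a),a)$ has rank $K$.

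The GCD's are the vector fields in $I(a)=\ker\omega(a)$. Since $g_xDx=-\omega$, we have $\ker Dx\subset I$. For $\xi,\eta\in I$ and $\lambda\in\mathbb R^K$, put

$$
\Theta(\xi,\eta)=g_{ax}(\xi,Dx\,\eta)\in\mathbb R^K,\qquad \Omega_\lambda=\lambda\cdot\Theta .
$$

When $\lambda$ is the Lagrange multiplier, $\Omega_\lambda$ is the comparative statics matrix of their Theorem 1. If $\xi$ and $\eta$ are GCD's, differentiating $\omega\xi=0$ along $\eta$ gives

$$
g_{aa}(\xi,\eta)+\Theta(\xi,\eta)+\omega(D\xi\,\eta)=0,
\qquad\text{whence}\qquad
\omega[\xi,\eta]=\Theta(\xi,\eta)-\Theta(\eta,\xi). \tag{8}
$$

So the symmetry of $\Omega_\lambda$ says that the covector $\lambda\cdot\omega$ annihilates the commutators of pairs of GCD's. Longer commutators give further conditions.

Choose a local basis of GCD's, and let $I^j(a)$ be the span of their iterated commutators of length at most $j$, so that $I^1=I$. Define

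$$
\Lambda_s(a)=\{\lambda:\ \lambda\cdot\omega\text{ annihilates }I^{s+1}(a),\ \ \Omega_\lambda(\xi,\xi)\ge0\text{ for all }\xi\in I(a)\}. \tag{9}
$$

For $s\geq1$ this cone is computed from $g$ and the derivatives of $x$ at $a$ of order at most $s$. We call $\lambda\in\Lambda_s(a)$ *strict* if $\Omega_\lambda(\xi,\xi)>0$ whenever $\xi\in I(a)$ and $Dx\,\xi\ne0$.

A point $\bar a$ is *regular* if $Dx$ and $I^1,\dots,I^{K+1}$ have constant rank near it. Such points form an open dense set. Near a regular point, either $I^{j+1}=I^j$ for some $j\le K$, or $I^{K+1}=\mathbb R^N$. In both cases $I^{K+1}$ is closed under commutators.

A rationalization near $\bar a$ by a real objective is *nondegenerate* if its value function is $C^2$ and, for some $c>0$,

$$
U(y)\le U(x(a))-c\,|y-x(a)|^2 \tag{10}
$$

for all $a$ near $\bar a$ and all $y\in\Gamma(a)$ near $x(\bar a)$. This includes the textbook case of a $C^2$ objective satisfying the second-order sufficient conditions.

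Suppose that such a rationalization exists. By (1), each $a$ minimizes $V$ on the manifold $\{b:g(x(a),b)=0\}$. Hence $dV=\lambda\cdot\omega$ for a unique $C^1$ function $\lambda(a)$, which we call the multiplier of the rationalization. Differentiating this identity gives

$$
V_{aa}-\lambda\cdot g_{aa}=\Omega_\lambda\qquad\text{on }I\times I. \tag{11}
$$

The left side is the Hessian of $V$ along that manifold, so (10) yields $\Omega_\lambda(\xi,\xi)\ge2c|Dx\,\xi|^2$. The GCD's are tangent to the level sets of $V$, and by Bony's theorem so are their commutators. Thus $\lambda(\bar a)$ is a strict element of $\Lambda_K(\bar a)$.

The converse follows the classical route through the Frobenius theorem. Let $\bar a$ be regular and let $\bar\lambda\in\Lambda_K(\bar a)$ be strict. There is a smooth $V$, annihilated by $I^{K+1}$, with $dV(\bar a)=\bar\lambda\cdot\omega(\bar a)$. Then $dV=\lambda\cdot\omega$ for a smooth function $\lambda$, and (11) holds.

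Choose coordinates $a=(u,v)$ in which $x$ depends on $u$ alone and is an immersion in $u$. Since $\ker Dx\subset I$, the function $V$ also depends on $u$ alone. Put

$$
\Psi(a,b)=V(b)-V(a)-\lambda(b)\cdot g(x(a),b)+C\,|g(x(a),b)|^2 .
$$

Both $\Psi$ and its gradient in $b$ vanish whenever $a$ and $b$ have the same $u$. Its Hessian in $b$ at $(\bar a,\bar a)$ has the form $H(\xi,\xi)+2C|\omega\xi|^2$, where $H$ is independent of $C$ and equals $\Omega_{\bar\lambda}$ on $I$. By strictness, $H$ is positive definite on $I\cap\{dv=0\}$. For large $C$ the whole Hessian is therefore positive definite on $\{dv=0\}$.

Taylor's formula in the $u$ coordinates of $b$ now gives $\Psi(a,b)\ge c|x(b)-x(a)|^2$, with $c>0$, for all $a,b$ in a compact neighborhood $B$ of $\bar a$. Define

$$
U(y)=\min_{b\in B}\big[V(b)-\lambda(b)\cdot g(y,b)+C|g(y,b)|^2-c|y-x(b)|^2\big].
$$

The inequality for $\Psi$ shows that $U(x(a))=V(a)$ on $B$. Taking $b=a$ in the minimum gives (10) for every $y\in\Gamma(a)$. We have obtained

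**Theorem 2.** *For $K$ smooth equality constraints with $\omega$ of rank $K$, a smooth decision function has a nondegenerate rationalization near a regular point $\bar a$ if and only if $\Lambda_K(\bar a)$ contains a strict element. The strict elements are exactly the multipliers at $\bar a$ of such rationalizations.*

The second statement describes precisely what local behavior reveals about the unobserved shadow prices in the nondegenerate case.

### D. The Length of a Refutation

We next show that if $\Lambda_s(\bar a)=\{0\}$ at a regular point, then cycles exist near $\bar a$, and we bound their length.

For a GCD $\xi$, the implicit function theorem gives a smooth map $\Phi_t(a)=a+t\xi(a)+O(t^2)$ with $g(x(a),\Phi_t(a))=0$. Thus $a\to\Phi_t(a)$ for small $t$ of either sign. The second derivative at $t=0$ satisfies $\omega\,\partial_t^2\Phi=-g_{aa}(\xi,\xi)$. Comparing $\Phi_t$ with the flow $e^{t\xi}$ and using (8), we find

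$$
\Phi_t(a)=e^{t\xi}(a)+\tfrac12t^2\zeta_\xi(a)+O(t^3),\qquad \omega\,\zeta_\xi=\Theta(\xi,\xi). \tag{12}
$$

Consider the vectors $\zeta_\xi(\bar a)$, together with the vectors $\pm Y(\bar a)$, where $Y$ is a basis GCD or an iterated commutator of length at most $s+1$. A covector that is nonnegative on all of them has the form $\lambda\cdot\omega$ with $\lambda\in\Lambda_s(\bar a)$, and so is zero. Hence finitely many of them, $w_1,\dots,w_L$, positively span $\mathbb R^N$.

We may take $w_1=\zeta_\xi(\bar a)$ for a GCD with $Dx\,\xi\ne0$ at $\bar a$. Such a GCD exists, since otherwise regularity would give $\Theta=0$ near $\bar a$, and then (8) would give $\Lambda_s=\mathbb R^K$. On a small closed ball $|u|\le\delta$ in $\mathbb R^N$ there are positive affine functions $c_i(u)$ with $\sum_i c_i(u)w_i=u$.

For small $\rho,\epsilon>0$, put $h=\rho^{s+1}$ and $n=\lceil\rho^{1-s}/\epsilon\rceil$. Starting at $\bar a$, we approximate the displacements $hc_i(u)w_i$ in turn by chains.

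- If $w_i=\zeta_\xi(\bar a)$, we apply $\Phi_t$ and then $\Phi_{-t}$, with $t^2=hc_i$. By (12) the displacement is $hc_iw_i+o(h)$.
- If $w_i=\pm Y(\bar a)$ with $Y$ of length $j$, the usual group commutator of flows of the basis GCD's, each run for a time $\pm\tau$ with $\tau^j=hc_i$, has displacement $hc_iw_i+o(h)$. We replace each flow by $n$ steps $\Phi_{\pm\tau/n}$. Since $\tau=O(\rho)$, by (12) this adds an error $O(\tau^2/n)=O(\epsilon h)$.

The endpoint $G(u)$ of the resulting chain is continuous in $u$, and

$$
G(u)=\bar a+hu+O(\epsilon h)+o(h)
$$

uniformly in $u$. Fix a small $\epsilon$. For all small $\rho$, the map $u\mapsto u-[G(u)-\bar a]/h$ sends the ball $|u|\le\delta$ into itself. Brouwer's theorem gives a point $u$ with $G(u)=\bar a$. This closed chain has $O(\rho^{1-s})$ steps and stays within $O(\rho)$ of $\bar a$. Its first step changes the decision, so it is a cycle. This proves

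**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $\Lambda_s(\bar a)=\{0\}$ for some $1\le s\le K$. Then there is a constant $C$ such that, for every small $r>0$, the ball of radius $r$ about $\bar a$ contains a cycle of at most $Cr^{1-s}$ steps.*

Theorems 2 and 3 leave open the case in which $\Lambda_K$ is nonzero but has no strict element. For analytic data this case is covered, almost everywhere, by Theorem 1. It cannot arise if the parameters tilt the constraints sufficiently.

Call the constraints *twisted* at $\bar a$ if, for every $\lambda\ne0$ and every nonzero $z\in\ker g_x$, there is a $\xi\in I$ with $\lambda\cdot g_{ax}(\xi,z)\ne0$. This is an analogue of the Spence–Mirrlees condition. Suppose that it holds, that $0\ne\lambda\in\Lambda_K(\bar a)$, and that $\Omega_\lambda(\eta,\eta)=0$. Since $\Omega_\lambda$ is symmetric and semidefinite, $\Omega_\lambda(\xi,\eta)=0$ for all $\xi\in I$. As $Dx\,\eta\in\ker g_x$, it follows that $Dx\,\eta=0$. Every nonzero element of $\Lambda_K(\bar a)$ is therefore strict.

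**Corollary.** *At a regular point $\bar a$ where the constraints are twisted, the following are equivalent: some neighborhood of $\bar a$ contains no cycle; $\Lambda_K(\bar a)\ne\{0\}$; and $x$ has a nondegenerate rationalization near $\bar a$.*

## III. APPLICATIONS

### A. A Consumer with Market Power

Partovi and Caputo consider the single constraint $m=\sum_i y_iP_i(y_i+q_i)$. Here $m$ is income, $q_i$ is the demand of the other consumers, and $P_i$ is a known inverse supply function, which we take to be smooth. The GCD's are $\partial/\partial q_\beta+x_\beta P_\beta'\,\partial/\partial m$, and in this basis

$$
-\Theta_{\alpha\beta}=(P_\alpha'+x_\alpha P_\alpha'')
\Big(\frac{\partial x_\alpha}{\partial q_\beta}+x_\beta P_\beta'\frac{\partial x_\alpha}{\partial m}\Big). \tag{13}
$$

The matrix $g_{qx}$ is diagonal with entries $-(P_\alpha'+x_\alpha P_\alpha'')$, so the constraint is twisted when none of them vanishes. The Corollary gives

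**Property (i)** *At a regular point where every $P_\alpha'+x_\alpha P_\alpha''$ is nonzero, a smooth demand function is locally rationalizable if and only if the matrix (13) is symmetric and semidefinite. Negative semidefiniteness corresponds to a positive marginal value of income.*

For this model, then, their matrix is a complete local test.

### B. Several Linear Budgets

With two or more constraints the matrix can fail to be a complete test, even if the constraints are linear in the decision. Let $a=(z,q)\in\mathbb R^K\times\mathbb R^n$, and write a bundle as $y=(y',y'')\in\mathbb R^K\times\mathbb R^n$. Let $\kappa:\mathbb R^n\to\mathbb R^K$ be a homogeneous quadratic map and $A(a)$ a polynomial $K\times n$ matrix. Consider the demand function and the $K$ budgets

$$
x(a)=(z+\kappa(q),\,q),\qquad
g(y,a)=z+\kappa(q)-y'+[D\kappa(q)+A(a)](y''-q)=0 .
$$

Prices and incomes are polynomials in $a$, and $x$ is a bijection with polynomial inverse. Substitution shows that $\hat a=(\hat z,q+\Delta)$ satisfies $x(\hat a)\in\Gamma(a)$ exactly when

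$$
\hat z=z+A(a)\Delta-\kappa(\Delta). \tag{14}
$$

Moreover $\omega=dz-A\,dq$, which has rank $K$.

For the first model, take $K\ge2$ and $q=(t,p)\in\mathbb R^2$, and write $z_{K+1}=p$. Let

$$
(A\Delta)_k=z_{k+1}\Delta_1\quad(1\le k\le K),\qquad \kappa(\Delta)=(|\Delta|^2,0,\dots,0).
$$

The GCD's are $T=\partial_t+\sum_{k=1}^Kz_{k+1}\partial_{z_k}$ and $\partial_p$. Since $[\partial_{z_{k+1}},T]=\partial_{z_k}$, every point is regular and $I^{K+1}=\mathbb R^N$. Hence $\Lambda_K=\{0\}$ everywhere, and Theorem 3 applies with $s=K$.

To see that fewer derivatives detect nothing, define for real $\tau$

$$
W_\tau(a)=\sum_{j=0}^K z_{j+1}\frac{(\tau-t)^j}{j!},
\qquad\text{so that}\qquad
TW_\tau=0,\quad \partial_pW_\tau=\frac{(\tau-t)^K}{K!}.
$$

Let $\varphi(\Delta)=W_\tau(\hat a)$, with $\hat a$ given by (14). This is the polynomial objective $W_\tau\circ x^{-1}$ restricted to $\Gamma(a)$. Its gradient at $\Delta=0$ is $(0,(\tau-t)^K/K!)$. For $a=0$ and $\tau=0$ we have

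$$
\varphi(\Delta)=-|\Delta|^2+\Delta_2(-\Delta_1)^K/K!.
$$

The eigenvalues of the Hessian of $\varphi$ are therefore at most $-1$ whenever $a$, $\tau$ and $\Delta$ are small.

Given $\bar a$ near the origin, take $\tau=\bar t$. For $a$ near $\bar a$, the function $\varphi$ has a nondegenerate local maximum at an analytic $\Delta(a)=O(|t-\bar t|^K)$. The corresponding demand function $\tilde x$ is rationalized near $\bar a$ by $W_\tau\circ x^{-1}$, lowered outside a neighborhood of $x(\bar a)$. It satisfies $\tilde x(a)=x(a)+O(|a-\bar a|^K)$.

**Property (ii)** *For every $K\ge2$ there are $K$ linear budgets and a polynomial demand function with cycles in every nonempty open set, such that at each point near the origin its derivatives through order $K-1$ agree with those of a demand function that is nondegenerately rationalizable under the same budgets. Hence no pointwise test using fewer than $K$ derivatives can replace that of Theorem 2.*

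In particular, this demand passes the test of the universal matrix of Partovi and Caputo at each such point, with the multiplier and Hessian that belong to $\tilde x$. That matrix is maximal among comparative statics matrices, but it does not exhaust the consequences of optimization.

The same functions bound the length of cycles from below. Take a cycle of $\nu$ steps in a small ball of radius $r$ about the origin. Let $\sigma>0$ be the sum of $|\Delta|$ over its steps, and let $\tau$ be the $t$ coordinate of one of its points. Then $|\tau-t|\le\min(2r,\sigma)$ on the cycle, and each step satisfies

$$
W_\tau(\hat a)-W_\tau(a)\le|\tau-t|^K|\Delta|-\tfrac12|\Delta|^2 .
$$

The left sides sum to zero. By the Cauchy–Schwarz inequality, $\sigma^2/(2\nu)\le(2r)^{K-1}\sigma^2$, so $\nu\ge\frac12(2r)^{1-K}$. Together with Theorem 3 this gives

**Property (iii)** *In the model of Property (ii), the shortest cycle in the ball of radius $r$ about the origin has length of exact order $r^{1-K}$ as $r\to0$.*

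For the second model, take $K=2$ and $n=3$, with

$$
A\Delta=(0,\,q_1\Delta_2),\qquad \kappa(\Delta)=(\Delta_1^2+\Delta_2^2,\ \Delta_3^2).
$$

By (14), every feasible bundle other than $x(a)$ has either $\hat z_1<z_1$, or $\hat z_1=z_1$ and $\hat z_2<z_2$. Thus $x$ is rationalized on all of $\mathbb R^5$ by the lexicographic objective

$$
U(y)=(y_1-y_3^2-y_4^2,\ \ y_2-y_5^2).
$$

Suppose that a real objective rationalized $x$ on some nonempty open set. By Theorem 1 there would be a real analytic value function $V$ on a smaller ball. As in §IIC, $V$ would be annihilated by the GCD's $\partial_{q_1}$, $\partial_{q_2}+q_1\partial_{z_2}$ and $\partial_{q_3}$, and by the commutator $\partial_{z_2}$. It would then depend on $z_1$ alone. But the steps with $\Delta=(0,0,\Delta_3)$, $\Delta_3\neq0$, change the decision and leave $z_1$ fixed, contrary to (1).

**Property (iv)** *With five goods and two linear budgets, there is a polynomial demand function that satisfies the strong axiom globally and is rationalized by no real objective on any nonempty open set. Case (b) of Theorem 1 therefore occurs.*

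## IV. CONCLUDING REMARKS

Near almost every parameter value, an analytic decision function that is free of cycles under analytic constraints has an analytic value function, real or lexicographic. In this sense the differential approach to comparative statics loses nothing by assuming smoothness. A single semidefinite matrix, however, does not in general contain all that optimization implies. With $K$ constraints one may need commutators of $K+1$ compensated derivatives, and a refutation from finitely many choices within distance $r$ may need on the order of $r^{1-K}$ observations.

The results have definite limits. They are local, and they say nothing at the exceptional points or about cycles that join distant neighborhoods. The construction behind Theorem 1 has finitely many stages, but it involves integrating vector fields, and we do not claim that it is an algorithm. The explicit test of Theorem 2 requires independent equality constraints and concerns nondegenerate maxima. Finally, we have placed no structure on the objective. Hypotheses such as concavity or separability may carry further implications.

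## REFERENCES

**Aloqeili, Marwan.** "The Generalized Slutsky Relations." *Journal of Mathematical Economics*, 2004, 40(1–2), pp. 71–91.

**Aloqeili, Marwan.** "The Inverse Problem in Convex Optimization with Linear Constraints." *ESAIM: Control, Optimisation and Calculus of Variations*, 2017, 23(1), pp. 71–94.

**Antonelli, Giovanni B.** *Sulla Teoria Matematica della Economia Politica.* Pisa, 1886.

**Bony, Jean-Michel.** "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés." *Annales de l'Institut Fourier*, 1969, 19(1), pp. 277–304.

**Debreu, Gerard.** "Representation of a Preference Ordering by a Numerical Function," in R. M. Thrall, C. H. Coombs and R. L. Davis, eds., *Decision Processes.* New York: Wiley, 1954.

**van den Dries, Lou and Miller, Chris.** "Geometric Categories and O-Minimal Structures." *Duke Mathematical Journal*, 1996, 84(2), pp. 497–540.

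**Epstein, Larry G.** "Generalized Duality and Integrability." *Econometrica*, 1981, 49(3), pp. 655–78.

**Hatta, Tatsuo.** "Structure of the Correspondence Principle at an Extremum Point." *Review of Economic Studies*, 1980, 47(5), pp. 987–97.

**Hosoya, Yuhki.** "Non-Smooth Integrability Theory." arXiv:2203.04770, 2022.

**Houthakker, Hendrik S.** "Revealed Preference and the Utility Function." *Economica*, 1950, 17, pp. 159–74.

**Hurwicz, Leonid and Richter, Marcel K.** "Ville Axioms and Consumer Theory." *Econometrica*, 1979, 47(3), pp. 603–19.

**Hurwicz, Leonid and Uzawa, Hirofumi.** "On the Integrability of Demand Functions," in J. S. Chipman et al., eds., *Preferences, Utility, and Demand.* New York: Harcourt Brace Jovanovich, 1971.

**Jurdjevic, Velimir and Kupka, Ivan.** "Control Systems on Semi-Simple Lie Groups and Their Homogeneous Spaces." *Annales de l'Institut Fourier*, 1981, 31(4), pp. 151–79.

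**Krener, Arthur J.** "A Generalization of Chow's Theorem and the Bang-Bang Theorem to Nonlinear Control Problems." *SIAM Journal on Control*, 1974, 12(1), pp. 43–52.

**Partovi, M. Hossein and Caputo, Michael R.** "A Complete Method of Comparative Statics for Optimization Problems (Unabbreviated Version)." arXiv:1310.7265, 2013.

**Pawłucki, Wiesław.** "Le théorème de Puiseux pour une application sous-analytique." *Bulletin of the Polish Academy of Sciences, Mathematics*, 1984, 32, pp. 555–60.

**Ramakrishnan, Janak.** "Definable Linear Orders Definably Embed into Lexicographic Orders in O-Minimal Structures." *Proceedings of the American Mathematical Society*, 2013, 141(5), pp. 1809–19.

**Richter, Marcel K.** "Revealed Preference Theory." *Econometrica*, 1966, 34(3), pp. 635–45.

**Richter, Marcel K. and Wong, Kam-Chau.** "Definable Utility in O-Minimal Structures." *Journal of Mathematical Economics*, 2000, 34(2), pp. 159–72.

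**Samuelson, Paul A.** *Foundations of Economic Analysis.* Cambridge: Harvard University Press, 1947.

**Shafer, Wayne J.** "Revealed Preference Cycles and the Slutsky Matrix." *Journal of Economic Theory*, 1977, 16(2), pp. 293–309.

**Silberberg, Eugene.** "A Revision of Comparative Statics Methodology in Economics, or, How to Do Comparative Statics on the Back of an Envelope." *Journal of Economic Theory*, 1974, 7(2), pp. 159–72.
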